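\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,hyperref,geometry}

\newcommand*{\I}{\imath}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Limits of SBC for Complex QCQP with Narrow Bounds]{Tight Limits of Spatial Branch-and-Cut for Complex QCQP with Narrow Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Atamt\"urk and Oren solve complex quadratic programs by combining a semidefinite relaxation with convex hulls of $2\times2$ submatrices, branching on matrix entries, and bound tightening on cycles. We determine the worst-case power of these operations on a connected network of $n$ buses whose magnitude bounds have relative width at most $\delta$ and whose phase differences, taken modulo $2\pi$, lie in arcs of length at most $\delta$. For a tolerance $150\delta^2\le\eps\le1/20$, the smallest tree that certifies infeasibility has $2^{\Theta(n\delta^2/\eps)}$ leaves in the worst case, once $n\delta^2/\eps$ exceeds a constant. If $\eps\ge\delta$, the lower bound survives the addition of the convex hulls of all principal submatrices of order up to a constant times $n\delta^2/\eps$. Thus, at a fixed tolerance, the root relaxation becomes reliable at width $\delta\approx n^{-1/2}$. No polynomial-time method improves the exponent $1/2$, even when phase bounds on unit-modulus variables are the only constraints, unless the closest vector problem in lattices can be approximated within a polynomial factor in polynomial time.
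\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
Quadratically-constrained quadratic programs in complex variables (CQCQP) model alternating current power flow \cite{CAO}, angular synchronization \cite{Singer} and waveform design \cite{Xu}. Their natural variable bounds restrict magnitudes and phase differences, and a global solver shrinks these bounds until a convex relaxation becomes accurate. We ask how narrow the bounds must be, as a function of the size of the network. Let $G=(V,E)$ be a connected graph on $n\ge2$ vertices, called buses. We study the feasibility problem
\begin{alignat*}{2}
\text{find } x\in\mathbb{C}^n \ \text{ s.t. } \ & \ell_i\le|x_i|\le u_i, &\quad& i\in V,\\
(\mathbf{CQCQP})\qquad\qquad & x_i\bar x_j\in\mathbb{R}_+A_{ij}, && ij\in E,\\
& xx^*\in\cP.
\end{alignat*}
Each $A_{ij}=\overline{A_{ji}}$ is a closed arc of the unit circle $\T$. The closed convex set $\cP$ of Hermitian matrices constrains only the diagonal and the entries indexed by $E$. It can express power balance, line limits and a cutoff on the objective. An instance has \emph{width at most $\delta$} if $0<\ell_i\le u_i\le(1+\delta)\ell_i$ for all $i$ and every arc has length at most $\delta$. It is \emph{pure} if $\ell_i=u_i=1$ for all $i$ and $\cP$ imposes nothing.

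Chen, Atamt\"urk and Oren \cite{CAO} describe the convex hull of the $2\times2$ rank-one matrices that obey such bounds. They build a spatial branch-and-cut (SBC) method from this hull, the semidefinite programming (SDP) relaxation, branching on matrix entries, and tightening on cycles. Coffrin et al.\ \cite{Coffrin} obtain closely related cuts, and Xu et al.\ \cite{Xu} extend the hull to arbitrary arcs. The usual analysis of such relaxations fixes the problem and lets the width tend to zero (e.g.\ \cite{BM}), which hides the dependence on $n$. On the negative side, power flow feasibility is strongly NP-hard \cite{BV}. Pure instances are periodic event scheduling problems \cite{SU}, and results of Krokhin et al.\ \cite{KOWZ} on circular colouring give NP-hardness for arbitrarily small constant width. To our knowledge, the width at which the problem becomes tractable has not been located before.

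In this paper we locate it, and we find the price of branching beyond it. Let $\eps$ be the permitted relative error in the edge entries of $xx^*$, with $150\delta^2\le\eps\le1/20$, and put
\[\mu:=n\delta^2/\eps.\]
There are three results. First, every instance of width at most $\delta$ has an SBC tree with $2^{O(\mu)}$ leaves at which all relaxed solutions can be rounded to rank one with error $\eps$ (Theorem~\ref{thm:upper}). The tree may branch on pairs that are not edges. At the root the error is $O(n\delta^2)$, which is small as soon as $\delta\ll n^{-1/2}$; propagating bounds along paths would need $\delta\ll1/n$. Second, once $\mu$ exceeds a constant, $2^{\Omega(\mu)}$ leaves are necessary in the worst case, for every choice of branching entries and with unlimited tightening by cycles and by probing (Theorem~\ref{thm:lower}). For $\eps\ge\delta$ this remains true if the $2\times2$ hulls are replaced by exact $k\times k$ hulls with $k$ as large as a constant times $\mu$ (Theorem~\ref{thm:parity}). Third, pure instances of width $n^{-\eta}$ can be decided to tolerance $1/20$ in polynomial time if $\eta>1/2$. They cannot if $\eta<1/2$, unless the closest vector problem has a polynomial-time approximation within a polynomial factor (Theorem~\ref{thm:hard}). Under this assumption, the relaxation of \cite{CAO} already attains the best exponent available to any polynomial-time method.

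The proofs adapt several ideas from other areas. The rounding uses a discrete form of Papasoglu's minimal separator argument \cite{Pap} for Guth's theorem on Uryson width \cite{Guth}. A similar $\sqrt n$ threshold governs the colouring of locally bipartite graphs \cite{KST}. The hard instances store integers as winding numbers, whose role in power flow is studied by Jafarpour et al.\ \cite{JHSB}. Brady, Guth and Manin \cite{BGM} encode lattices in the cohomology of a complex to show that Lipschitz constants of maps to spheres are hard to approximate, and our reduction is in the same spirit. The tree bounds combine an adversary argument in the style of \cite{PI} with the parity lower bound of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch}.

Section~\ref{sec:trees} defines the trees and proves the matching bounds on their size. Section~\ref{sec:hard} treats arbitrary polynomial-time methods, and Section~\ref{sec:concl} concludes. A preprocessing step for lattices is given in Appendix~\ref{sec:app}.

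\section{The Size of Spatial Branch-and-Cut Trees}
\label{sec:trees}
A Hermitian matrix $Y$ is \emph{$\eps$-roundable} if some $x\in\mathbb{C}^n$ satisfies
\[|x_i|^2=Y_{ii}\quad(i\in V),\qquad |Y_{ij}-x_i\bar x_j|\le\eps|x_i||x_j|\quad(ij\in E).\]
An instance is \emph{$\eps$-feasible} if some $\eps$-roundable $Y\in\cP$ satisfies $\ell_i^2\le Y_{ii}\le u_i^2$ for $i\in V$ and $Y_{ij}\in\mathbb{R}_+A_{ij}$ for $ij\in E$. Otherwise it is \emph{$\eps$-infeasible}. For $\eps<1$, the vector $x$ of an $\eps$-feasible instance has every phase difference within $\arcsin\eps$ of its arc.

A \emph{node} consists of a magnitude interval for every bus and a closed arc $A_{ij}=\overline{A_{ji}}$ for every pair of buses. The root has the bounds of the instance, with $A_{ij}=\T$ for $ij\notin E$. For $I\subseteq V$, let $\mathcal{J}_I$ be the set of matrices $yy^*$ such that $y\in\mathbb{C}^I$ obeys all bounds of the node within $I$. For $k\ge2$ the relaxation of the node is
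\[\cR_k:=\{Y\in\cP:\ Y\succeq0,\ \ Y_I\in\conv(\mathcal{J}_I)\ \text{ whenever } |I|\le k\},\]
where $Y_I$ is the principal submatrix on $I$. The set $\cR_2$ is the relaxation of \cite{CAO}, with the description of \cite{Xu} for arcs that leave the open right half-plane.

\emph{Branching} splits one arc or interval into two closed pieces and creates a child for each. \emph{Tightening} shrinks an arc or interval, and each discarded value $a$ must be excluded by one of two rules:
\begin{itemize}
\item[(T1)] \emph{Cycles.} The value $a\in A_{ij}$ lies outside a product $A_{ii_1}A_{i_1i_2}\cdots A_{i_sj}$.
\item[(T2)] \emph{Probing.} The set $\cR_k$ becomes empty when the arc or interval is replaced by $\{a\}$.
\end{itemize}
Rule (T1) is the cycle rule of \cite{CAO} read modulo $2\pi$, which makes it valid on cycles of every length. Rule (T2) covers optimization-based tightening over $\cR_k$. Any finite number of tightening steps is allowed at each node. An \emph{$\cR_k$-refutation} is a finite tree in which $\cR_k$ is empty at every leaf. Throughout, $c$ and $C$ denote positive absolute constants that may differ between statements.

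There are four subsections. The first two develop a rounding procedure and derive the upper bound. The third encodes integer equations by phase bounds, and the fourth proves the lower bounds.

\subsection{Rounding to Rank One}
Write $\langle v,w\rangle=w^*v$. For unit vectors define
\[\rho(v,w):=\min_{a\in\T}\|v-aw\|=\sqrt{2-2|\langle v,w\rangle|}.\]
This function satisfies the triangle inequality. To a matrix $Y\succeq0$ with positive diagonal we associate unit vectors $v_i$ with $\langle v_i,v_j\rangle=Y_{ij}/\sqrt{Y_{ii}Y_{jj}}$. The \emph{error} of $\xi\in\T^n$ on an edge $ij$ is $|\langle v_i,v_j\rangle-\xi_i\bar\xi_j|$. Thus $Y$ is $\eps$-roundable iff some $\xi$ has error at most $\eps$ on every edge.

\begin{lemma}
\label{lem:cut}
Let $Y\in\cR_2$ at a node of an instance of width at most $\delta$. If $A_{ij}$ has length at most $\alpha$, then $\rho(v_i,v_j)\le\alpha/2+2\delta$. In particular,
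\begin{equation}
\label{eq:edge}
\rho(v_i,v_j)\le3\delta\qquad(ij\in E).
\end{equation}
\end{lemma}
\begin{proof}
We have $Y_{\{i,j\}}=\mathbb{E}\,yy^*$ for a random pair $y=(y_i,y_j)$ that obeys the bounds. Let $a$ be the midpoint of $A_{ij}$. Then
\[\|v_i-av_j\|^2=\mathbb{E}\,\bigl|y_i/\sqrt{Y_{ii}}-a\,y_j/\sqrt{Y_{jj}}\bigr|^2.\]
The number $y_i/\sqrt{Y_{ii}}$ is within $\delta$ of $y_i/|y_i|$, and likewise for $j$. Moreover $y_i/|y_i|$ is within $\alpha/2$ of $a\,y_j/|y_j|$.
\end{proof}

A reference vector $g$ assigns the phase $\xi_g(v):=\langle v,g\rangle/|\langle v,g\rangle|$ to every $v$ that is not orthogonal to it. These phases have small error near $g$.

\begin{lemma}
\label{lem:gauge}
Let $g,v,w$ be unit vectors with $\rho(g,v),\rho(g,w)\le\beta\le1$ and $\rho(v,w)\le\sigma$. Then
\[\bigl|\langle v,w\rangle-\xi_g(v)\overline{\xi_g(w)}\bigr|\le4\sigma\beta+\sigma^2/2.\]
\end{lemma}
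\begin{proof}
The left-hand side is unchanged when $v$ or $w$ is multiplied by an element of $\T$. So assume that $a:=\langle v,g\rangle$ and $b:=\langle w,g\rangle$ are positive. Then $b\ge1/2$ and $\|g-w\|\le\beta$. Write $v=\gamma w+p$ with $\gamma=\langle v,w\rangle$ and $p\perp w$, so that $\|p\|^2=1-|\gamma|^2\le\sigma^2$. From $a=\gamma b+\langle p,g-w\rangle$ we get $|a/b-\gamma|\le2\sigma\beta$, and hence also $|a/b-|\gamma||\le2\sigma\beta$. Since $1-|\gamma|\le\sigma^2/2$, it follows that $|\gamma-1|\le4\sigma\beta+\sigma^2/2$.
\end{proof}

By \eqref{eq:edge}, one reference vector serves all buses within graph distance about $1/\delta$. A larger network needs several, and their phases must be patched together. This is possible if at most two regions overlap at any bus. The next lemma, a version of the argument in \cite{Pap}, provides such regions. Let $B(i,r)$ and $B(Z,r)$ be the sets of buses within distance $r$ in $G$ of a bus $i$ and of a set $Z$.

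\begin{lemma}
\label{lem:sep}
For integers $1\le h\le r$ there is a set $Z\subseteq V$ such that
\begin{itemize}
\item[(i)] every component of $G-B(Z,h)$ lies in a ball $B(j,3r)$;
\item[(ii)] $|Z\cap B(i,r)|\le4|B(i,4r)|/r$ for every bus $i$.
\end{itemize}
\end{lemma}
\begin{proof}
If $V$ is a ball of radius $3r$, take $Z=\emptyset$. Otherwise $|B(j,t)|\ge t+1$ for all buses $j$ and integers $t\le3r$. Let $Z$ be a smallest set with property (i); the set $V$ has this property.

Fix $i$, and let $N$ be a maximal subset of $B(i,3r)$ with pairwise distances greater than $h$. The balls of radius $\lfloor h/2\rfloor$ around its members are disjoint and lie in $B(i,4r)$. Therefore $|N|\le2|B(i,4r)|/(h+1)$. For the $r$ integers $t\in(2r,3r]$ put
\[N_t:=\{j\in N:\ |\dist(i,j)-t|\le h\}.\]
A member of $N$ belongs to at most $2h+1$ of these sets, so $|N_t|\le4|B(i,4r)|/r$ for some $t$. By maximality of $N$, the set $B(N_t,h)$ contains all buses at distance exactly $t$ from $i$.

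Put $Z':=(Z\setminus B(i,r))\cup N_t$. A component of $G-B(Z',h)$ lies either inside $B(i,t)$ or outside it. In the second case it avoids $B(Z,h)$, because the deleted members of $Z$ cover only buses of $B(i,2r)$. It is then contained in a component of $G-B(Z,h)$. Thus $Z'$ has property (i), and minimality gives $|Z\cap B(i,r)|\le|N_t|$.
\end{proof}

Given $h$ and $r$, call a bus $i$ \emph{heavy} if $|B(i,4r)|>r^2/(28h)$.

\begin{proposition}
\label{prop:patch}
Let $1\le h\le r\le1/(200\delta)$ be integers, and let the unit vectors $v_i$ satisfy \eqref{eq:edge}. Suppose that some unit vector $g_0$ has $\rho(g_0,v_i)\le0.35$ for all heavy buses $i$. Then some $\xi\in\T^n$ has error at most $21\delta+5/h$ on every edge.
\end{proposition}
\begin{proof}
Note that $\delta\le1/200$, and that $\rho(v_i,v_j)\le0.015\,s$ whenever $\dist(i,j)\le sr$. Take $Z$ from Lemma~\ref{lem:sep}. Join two members of $Z$ if their distance is at most $4h+3$, and call the resulting connected classes \emph{clusters}.

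Suppose that a cluster $K$ contains a bus $i$ that is not heavy. Then $K\subseteq B(i,r)$. Indeed, a chain in $K$ from $i$ to the outside of this ball has steps of length at most $7h$, so it has more than $r/(7h)$ distinct members in the ball. Property (ii) allows at most $r/(7h)$. For such a cluster put $g_K:=v_i$. For a cluster of heavy buses put $g_K:=g_0$. In both cases
\[\rho(g_K,v_j)\le0.4\qquad\text{for all } j\in B(K,2h+1),\]
since $2h+1\le3r$. By property (i), each component $J$ of $G-B(Z,h)$ has a unit vector $g_J$ with $\rho(g_J,v_j)\le0.045$ for all $j\in J$.

Let $d_j:=\dist(j,Z)$, which is infinite if $Z$ is empty. If $d_j\le2h+1$, then $j\in B(K,2h+1)$ for a unique cluster $K$, and we put $\xi'_j:=\xi_{g_K}(v_j)$. If $d_j\ge h+1$, then $j$ lies in a component $J$, and we put $\xi''_j:=\xi_{g_J}(v_j)$. Adjacent buses that both have a cluster have the same one, and likewise for components. By Lemma~\ref{lem:gauge}, each of $\xi'$ and $\xi''$ has error at most $4.8\delta+4.5\delta^2\le5\delta$ on the edges where it is defined.

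Both are defined on the overlap $O:=\{j:\ h+1\le d_j\le2h+1\}$. For $j\in O$ with cluster $K$ and component $J$, consider
\[\tau_j:=\xi'_j\overline{\xi''_j}=\xi_{v_j}(g_J)\overline{\xi_{v_j}(g_K)}.\]
Lemma~\ref{lem:gauge} with reference $v_j$, $\beta=0.4$ and $\sigma=0.45$ gives $|\tau_j-\gamma|<1$ for $\gamma:=\langle g_J,g_K\rangle$. Hence $\re(\tau_j\bar\gamma)>0$. We may therefore write $\tau_j=e^{\I\psi_j}$ with $|\psi_j-\arg\gamma|<\pi/2$, where $\arg\gamma\in(-\pi,\pi]$. In particular $|\psi_j|<5$. The two ends of an edge $ij$ inside $O$ have the same $\gamma$, so $|\psi_i-\psi_j|<\pi$ and
\[|\psi_i-\psi_j|\le\tfrac\pi2|\tau_i-\tau_j|=\tfrac\pi2\bigl|\xi'_i\overline{\xi'_j}-\xi''_i\overline{\xi''_j}\bigr|\le16\delta.\]

For $j\in O$ put $\chi_j:=(2h+1-d_j)/h\in[0,1]$, and define
\[\xi_j:=\begin{cases}\xi'_j,& d_j\le h+1,\\ \xi''_j\,e^{\I\chi_j\psi_j},& j\in O,\\ \xi''_j,& d_j\ge2h+1.\end{cases}\]
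The formulas agree where they overlap, and both ends of any edge fall under a common formula. Under the first or the third, the error is at most $5\delta$. Under the second, it is at most $5\delta+|\chi_i\psi_i-\chi_j\psi_j|\le21\delta+5/h$.
\end{proof}

\subsection{Branching on Few Matrix Entries}
Branching is needed only to keep a sparse set of buses, called anchors, close to a common reference.

\begin{thm}
\label{thm:upper}
Let $\delta>0$ and $150\delta^2\le\eps\le1/20$. Every instance on $n$ buses of width at most $\delta$ has a tree with at most $2^{C\mu}$ leaves such that, at every leaf, all points of $\cR_2$ are $\eps$-roundable. The tree uses only bisection of arcs and rule \textup{(T1)}. If the instance is $\eps$-infeasible, the tree is an $\cR_2$-refutation.
\end{thm}
\begin{proof}
The last statement follows from the first, since an $\eps$-roundable point of $\cR_2$ shows that the instance is $\eps$-feasible.

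\medskip\noindent\emph{Case 1}: $\eps\ge2200\delta$.\\
Put $h:=\lceil10/\eps\rceil$ and $r:=\lfloor1/(200\delta)\rfloor$. Then $h\le11/\eps\le1/(200\delta)$, so $h\le r$. As anchors take a maximal set of heavy buses with pairwise distances greater than $8r$. Their balls of radius $4r$ are disjoint, so there are at most $28hn/r^2=O(\mu)$ anchors.

Let $o$ be an anchor, or any bus if there is none. For every other anchor $a$, bisect $A_{ao}$ four times. This gives $2^{O(\mu)}$ leaves, and at each of them these arcs have length at most $\pi/8$. Every heavy bus $i$ is within distance $8r$ of an anchor. For a point of $\cR_2$ at a leaf, Lemma~\ref{lem:cut} therefore gives
\[\rho(v_o,v_i)\le\pi/16+2\delta+24r\delta\le0.35.\]
Proposition~\ref{prop:patch} with $g_0=v_o$ yields the error $21\delta+5/h\le\eps$.

\medskip\noindent\emph{Case 2}: $\eps<2200\delta$.\\
Put $\beta:=\min\{1,\eps/(15\delta)\}$ and $q:=\lfloor\beta/(11\delta)\rfloor$. The hypotheses give $\beta\ge10\delta$. As anchors take a maximal set of buses with pairwise distances greater than $2q$. If there are at least two anchors, their balls of radius $q$ are disjoint and have at least $q+1$ buses each. Their number is then at most $11n\delta/\beta=O(\mu)$.

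Every bus is within distance $2q$ of an anchor, and $G$ is connected. So the anchors can be listed, starting with some $o$, in such a way that each later one is within distance $4q+1$ of an earlier one. Put $\alpha:=(4q+1)\delta$. We reduce each $A_{ao}$ to length at most $\alpha$, in this order. Nothing is required if $ao\in E$. Otherwise apply (T1) to a shortest path from $a$ to a nearby earlier anchor $a'$, followed by the pair $a'o$ if $a'\ne o$. This leaves an arc of length at most $2\alpha$, which we bisect once. There are $2^{O(\mu)}$ leaves, and at each of them
\[\rho(v_o,v_i)\le\alpha/2+2\delta+6q\delta=(8q+2.5)\delta\le\beta\qquad(i\in V).\]
By Lemma~\ref{lem:gauge}, the phases $\xi_{v_o}(v_i)$ have error at most $12\delta\beta+4.5\delta^2\le\eps$.
\end{proof}

The violation-based branching rules of \cite{CAO} use the smallest eigenvalues of $2\times2$ principal submatrices. The proof above turns this local measure into a global error bound.

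\begin{corollary}
\label{cor:error}
Let $Y\succeq0$ have unit diagonal, and let $\lambda:=\max_{ij\in E}\lambda_{\min}(Y_{\{i,j\}})$. Then $Y$ is $Cn\lambda$-roundable.
\end{corollary}
\begin{proof}
We have $\lambda_{\min}(Y_{\{i,j\}})=\rho(v_i,v_j)^2/2$. If $\lambda=0$, then $Y$ has rank one. Otherwise \eqref{eq:edge} holds with $\delta:=\sqrt{2\lambda}/3$. Put $\eps:=C'n\delta^2$ for a large constant $C'$. If $\eps>1/20$, we are done because $Y$ is $2$-roundable. If not, follow the proof of Theorem~\ref{thm:upper} with $\mu=1/C'$. There is no heavy bus in Case 1, and there is a single anchor in Case 2. No branching takes place, and the rounding uses only \eqref{eq:edge}.
\end{proof}

\subsubsection*{Comparison with the Complex Plank Theorem}
The constants above are large. For pure instances, the threshold $n^{-1/2}$ can be reached with a small constant, at the price of the weaker rate $\delta\sqrt n$. Ball \cite{Ball} proved that for any $n$ unit vectors $v_i$ in a complex Hilbert space there is a unit vector $g$ with $|\langle v_i,g\rangle|\ge n^{-1/2}$ for all $i$. Let $a_{ij}$ be the midpoint of $A_{ij}$. For a pure instance, the proof of Lemma~\ref{lem:cut} gives $\|v_i-a_{ij}v_j\|\le\delta/2$ on every edge. Nonzero complex numbers satisfy $|s-s'|\ge\sqrt{|s||s'|}\,\bigl|s/|s|-s'/|s'|\bigr|$. Hence
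\[\bigl|\xi_g(v_i)\overline{\xi_g(v_j)}-a_{ij}\bigr|\le\delta\sqrt n/2\qquad(ij\in E).\]
For example, with $100$ buses and arcs of one degree, a nonempty root relaxation guarantees phases whose differences miss the midpoints by at most about five degrees.

\subsection{Integer Equations as Phase Bounds}
We represent an integer variable by the winding number around a ring of length about $1/\delta$. An equation is enforced by a square mesh spanning the rings that occur in it. The cells of the mesh have perimeter about $1/\eps$, so that no approximate solution can wind around a cell. Such a mesh needs only about $\eps/\delta^2$ buses, which is the source of the exponent $\mu$.

Consider a system $Hz=b$ with $H\in\Z^{p\times N}$ and $b\in\{0,\pm1\}^p$. Assume that $m_q:=\sum_j|H_{qj}|$ lies in $[1,m]$ for each row $q$.

\begin{proposition}
\label{prop:encode}
Let $0<\delta\le\eps\le1/20$ and $\Gamma\ge1$. There is a pure instance of width at most $\delta$, with all arcs within $30$ degrees of $1$ and at most $10^4(N+4pm^2)\Gamma^2\eps/\delta^2$ buses, that has the following properties.
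\begin{itemize}
\item[(i)] If the instance is $\eps$-feasible, then $Hz=b$ has an integer solution with $\|z\|_\infty\le18\Gamma\eps/\delta$.
\item[(ii)] Each $z\in\Z^N$ with $\|z\|_\infty\le\Gamma$ determines a vector $x(z)\in\T^V$. Every coordinate of $x(z)$ depends only on one variable or on the variables of one row. For every edge $ij$ there is a row such that $x_i(z)\overline{x_j(z)}$ lies in the middle half of $A_{ij}$ whenever $z$ satisfies that row.
\end{itemize}
\end{proposition}
\begin{proof}
Put $h:=\lfloor1/(11\eps)\rfloor\ge1/(22\eps)$. Let $R$ be the least multiple of $h$ with $R\ge2\pi\Gamma/\delta$, so that $R\le7\Gamma/\delta$. We first build a multigraph whose directed edges, called \emph{links}, have \emph{centers} $\omega\in(-\pi,\pi]$. Given phases $\theta$, the \emph{residual} of a link from $i$ to $j$ is $\theta_j-\theta_i-\omega$, reduced modulo $2\pi$ to $(-\pi,\pi]$.

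\medskip\noindent\emph{Construction.}
Take a base bus $o$. For each variable, attach to $o$ a directed ring of $R$ links with center $0$.

For row $q$ put $M:=m_qR$. Let $w(0),\dots,w(M)$ be a closed walk from $o$ that traverses ring $j$ exactly $|H_{qj}|$ times, forwards if $H_{qj}>0$ and backwards otherwise. The \emph{mesh} of the row consists of the integer points $(s,t)\in[0,M]^2$ and the unit segments that lie on the lines $s\in h\Z$ and $t\in h\Z$. Identify each bottom point $(s,0)$ with $w(s)$, and identify the other three sides with $o$. The interior mesh points are new buses. Put $f(s,0):=2\pi b_qs/M$, and $f(s,t):=0$ for $t>0$. For each segment $PP'$ that is not in one of the three collapsed sides, add a link from the bus of $P$ to the bus of $P'$ with center $f(P')-f(P)$ modulo $2\pi$. If
\[\tilde\theta(P):=\theta_{\text{bus of }P}-f(P),\]
then the residual of this link is the increment of $\tilde\theta$ along $PP'$, reduced modulo $2\pi$. Along the collapsed sides the reduced increments are zero.

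Finally, replace every link by a path of eight edges, and require each of the eight phase increments to be within $\delta/2$ of $\omega/8$. The result is a pure instance on a connected simple graph. Its arcs lie within $\pi/8+\delta/2<\pi/6$ of $1$. A mesh has $2M(M/h+1)\le4M^2/h$ segments, so there are at most $8(N+4pm^2)R^2/h$ edges. There are no more buses than edges, and $8\cdot49\cdot22<10^4$.

\medskip\noindent\emph{Property (i).}
If the instance is $\eps$-feasible, there are phases whose residuals have absolute value at most $8(\delta/2+\arcsin\eps)\le16\eps$. The residuals around ring $j$ sum to $2\pi z_j$ for an integer $z_j$, and $|z_j|\le16\eps R/(2\pi)\le18\Gamma\eps/\delta$.

The reduced increments of $\tilde\theta$ around a mesh cell sum to a multiple of $2\pi$. This sum has absolute value at most $64h\eps<2\pi$, so it vanishes. Adding over all cells of row $q$ shows that the increments along the bottom side sum to zero. Each of them equals the signed residual of the corresponding ring link minus $2\pi b_q/M$, because the two quantities agree modulo $2\pi$ and differ by at most $32\eps+\delta<2\pi$. Therefore $2\pi(Hz)_q-2\pi b_q=0$.

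\medskip\noindent\emph{Property (ii).}
Give phase $0$ to $o$, and phase $2\pi z_jt/R$ to the $t$-th bus of ring $j$. For row $q$, let $\Phi(s)$ be the sum of the real increments $\pm2\pi z_j/R$ along the first $s$ steps of $w$. Put $F(s):=\Phi(s)-2\pi b_qs/M$. Then
\[F(0)=0,\qquad F(M)=2\pi\bigl((Hz)_q-b_q\bigr),\qquad |F(s+1)-F(s)|\le4\pi\Gamma/R\le2\delta.\]
Give the interior mesh point $(s,t)$ the phase $(1-t/M)F(s)$. On the path that replaces a link, divide the center and the residual equally among the eight edges. This defines $x(z)=e^{\I\theta}$ with the stated dependence on $z$.

Ring links always have residuals of absolute value at most $\delta$. If $z$ satisfies row $q$, then $F(M)=0$, and $\tilde\theta(s,t)\equiv(1-t/M)F(s)$ modulo $2\pi$ on the whole mesh, including its boundary. Since $|F(s)|\le2\delta M$, all residuals of this mesh have absolute value at most $2\delta$. After division by eight, they are at most $\delta/4$.
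\end{proof}

\subsection{Lower Bounds for All Branching Rules}
The instances in this subsection have $\ell_i=u_i=1$. A \emph{pattern} is a family $S=(S_{ij})$ of nonempty subsets of $\T$ such that
\[S_{ii}=\{1\},\qquad S_{ji}=\overline{S_{ij}},\qquad S_{ij}\subseteq S_{il}S_{lj}\qquad(i,j,l\in V),\]
where the bar denotes complex conjugation. A node \emph{covers} $S$ if $S_{ij}\subseteq A_{ij}$ for all $i\ne j$.

\begin{lemma}
\label{lem:adv}
Let $\Sigma_0,\dots,\Sigma_D$, with $D\ge1$, be sets of patterns such that
\begin{itemize}
\item[(A1)] $\cR_k\ne\emptyset$ at every node that covers a pattern from one of these sets;
\item[(A2)] for $t\ge1$, $S\in\Sigma_t$ and $a\in S_{ij}$, some $S'\in\Sigma_{t-1}$ is contained entrywise in $S$ and has $S'_{ij}=\{a\}$.
\end{itemize}
If the root covers a pattern in $\Sigma_D$, then every $\cR_k$-refutation has at least $2^{D-1}$ leaves.
\end{lemma}
\begin{proof}
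Let a node cover $S\in\Sigma_t$ with $t\ge1$. Rule (T1) discards no point of $S_{ij}$, because $S_{ij}\subseteq S_{ii_1}\cdots S_{i_sj}$. Rule (T2) discards none by (A2) and (A1), and by (A1) it cannot discard the magnitude $1$. Thus the node still covers $S$ after tightening, and it is not a leaf.

We show by induction on the height that it has at least $2^{t-1}$ leaves below it. This is clear if $t=1$, and it follows by induction if a child covers $S$. Otherwise the node splits an arc $A_{ij}$, and neither piece contains $S_{ij}$. Both pieces then meet $S_{ij}$. By (A2), both children cover patterns in $\Sigma_{t-1}$, so each has at least $2^{t-2}$ leaves below it.
\end{proof}

\subsubsection*{Tolerances above the Width}
Consider a system of parity equations $y_i+y_j+y_l\equiv b_q\pmod2$ in $N$ Boolean variables. A \emph{pseudo-solution of order $d$} is a linear functional $\pE$ on the real functions of degree at most $2d$ on $\{0,1\}^N$ with three properties: $\pE1=1$; $\pE f^2\ge0$ whenever $\deg f\le d$; and $\pE$ vanishes on the indicator of the violation of each equation. We use the following result of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch}:
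\begin{quote}
There is a constant $\kappa>0$ such that, for all large $N$, some unsatisfiable system of at most $N/\kappa$ such equations has a pseudo-solution of order $\lfloor\kappa N\rfloor$.
\end{quote}

\begin{thm}
\label{thm:parity}
Let $0<\delta\le\eps\le1/20$ and $\mu\ge C$. There is an $\eps$-infeasible pure instance with at most $n$ buses, width at most $\delta$, and all arcs within $30$ degrees of $1$, such that for $2\le k\le c\mu$ every $\cR_k$-refutation has at least $2^{c\mu}$ leaves. The constants satisfy $cC\ge2$.
\end{thm}
\begin{proof}
Take the unsatisfiable system above, and write equation $q$ as $y_i+y_j+y_l-2y'_q=b_q$ with a new variable $y'_q$. This system has no integer solution. Apply Proposition~\ref{prop:encode} with $m=5$ and $\Gamma=1$. The instance is $\eps$-infeasible and has $O(N\eps/\delta^2)$ buses, so we can choose $N=\Theta(\mu)$ with at most $n$ buses. Substitute $y'_q:=\lfloor(y_i+y_j+y_l)/2\rfloor$ into $x(z)$. Each coordinate of $x$ becomes a function of at most three Boolean variables.

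Let $\pE$ be a pseudo-solution of order $d\ge9$. An indicator equals its own square. Hence $\pE$ defines a probability distribution on the assignments to any $d$ or fewer variables, and these distributions have consistent marginals. Let $S_{ij}$ be the set of values that $x_i\bar x_j$ takes with positive probability. Three buses involve at most nine variables, so $S$ is a pattern. The root covers it by Proposition~\ref{prop:encode}(ii).

Put $k:=\lfloor\kappa N/6\rfloor$ and $D:=\lfloor\kappa N/12\rfloor$; for large $C$ both are at least $3$. Let $\Sigma_t$ consist of the patterns of pseudo-solutions of order $3k+6t$. Since $3k+6D\le\kappa N$, the set $\Sigma_D$ is nonempty.

For (A1), put $Y_{ij}:=\pE[x_i\bar x_j]$, extending $\pE$ linearly to complex functions. For $g\in\mathbb{C}^V$, the function $|g^*x|^2$ is a sum of two squares of degree-three functions, so $Y\succeq0$. If $|I|\le k$, then $Y_I$ is the expectation of $x_Ix_I^*$ under a true distribution on at most $3k$ variables. Every outcome of positive probability has $x_i\bar x_j\in S_{ij}$ for all $i,j\in I$. Thus $Y\in\cR_k$ at every node that covers $S$. This also proves (A1) for all smaller values of $k$.

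For (A2), let $d\ge12$ and $a\in S_{ij}$. The indicator $e$ of the event $x_i\bar x_j=a$ depends on at most six variables, and $\pE e>0$. Define $\pE'f:=\pE[ef]/\pE e$. Since $ef^2=(ef)^2$, this functional is nonnegative on squares of functions of degree at most $d-6$. On events in at most six variables it is ordinary conditioning within a distribution on at most twelve variables, so null events remain null. Hence $\pE'$ is a pseudo-solution of order $d-6$, and its pattern $S'$ is contained in $S$ and has $S'_{ij}=\{a\}$.

Lemma~\ref{lem:adv} gives $2^{D-1}$ leaves, and both $k$ and $D-1$ are $\Omega(\mu)$. Enlarging $C$ ensures $cC\ge2$.
\end{proof}

\subsubsection*{Tolerances below the Width}
For much smaller tolerances we use a different defect of $\cR_2$: it admits a flow that circulates around a short ring.

\begin{thm}
\label{thm:lower}
Let $\delta>0$, $150\delta^2\le\eps\le1/20$ and $\mu\ge C$. There is an $\eps$-infeasible instance with at most $n$ buses and width at most $\delta$ for which every $\cR_2$-refutation has at least $2^{c\mu}$ leaves. It has unit magnitudes, and $\cP$ is given by at most one linear inequality.
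\end{thm}
\begin{proof}
For $\eps\ge\delta$ use Theorem~\ref{thm:parity}. For $\delta/1000<\eps<\delta$ use it with tolerance $\delta$: a $\delta$-infeasible instance is $\eps$-infeasible, and $n\delta\ge\mu/1000$.

Now let $\eps\le\delta/1000$. Put $L:=\lceil800\eps/\delta^2\rceil$, so that $4\le L\le1/\delta$, and put $M:=\lfloor n/L\rfloor=\Theta(\mu)$. Take $M$ rings of $L$ edges that share one bus $o$. Number the buses of each ring by $\Z/L\Z$, with $o$ at $0$. Give every edge the arc $\{e^{\I\phi}:|\phi|\le\delta/2\}$. Call $\sum_j\im Y_{j+1,j}$ the \emph{circulation} of a ring, and let $\cP$ require the total circulation to be at least $3ML\eps$.

If the phase increments $\phi_j$ around a ring satisfy $|\phi_j|\le\delta$, then they sum to zero, and so
\begin{equation}
\label{eq:circ}
\Bigl|\sum_j\sin\phi_j\Bigr|\le L\delta^3/6\le L\eps.
\end{equation}
Since $\delta/2+\arcsin\eps\le\delta$, an $\eps$-roundable matrix that obeys the bounds has total circulation at most $2ML\eps$. The instance is therefore $\eps$-infeasible.

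Let $X$ be the set of $x\in\T^V$ that have $x_o=1$ and obey the arcs. \emph{Freezing} a ring means fixing its coordinates to those of a member of $X$. A choice of frozen rings and values leaves a subset $X'\subseteq X$ and defines the pattern $S_{ij}:=\{x_i\bar x_j:x\in X'\}$, which the root covers. Put $D:=\lfloor M/4\rfloor$, and let $\Sigma_t$ consist of the patterns with at most $2(D-t)$ frozen rings. Property (A2) follows by freezing the rings of $i$ and $j$ at a vector $x\in X'$ with $x_i\bar x_j=a$.

For (A1), take orthonormal vectors $e_0,\dots,e_M$, and put $s:=(L\delta/20)^2$ and $\zeta:=e^{2\pi\I/L}$. On a frozen ring let $v_j:=x_je_0$. If ring $q$ is not frozen, choose an orthonormal basis $g,g'$ of the span of $e_0,e_q$ with $\sqrt{1-s}\,g+\sqrt s\,g'=e_0$, and let
\[v_j:=\sqrt{1-s}\,g+\sqrt s\,\zeta^jg'.\]
The matrix $Y_{ij}:=\langle v_i,v_j\rangle$ is positive semidefinite with unit diagonal. We check that $Y_{ij}\in\conv(S_{ij})$ for every pair.

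On a frozen ring this is immediate. Let $i,j$ lie at distance $r$ on a ring that is not frozen. Phases proportional to the distance from $j$, shifted so that $x_o=1$, show that $S_{ij}$ contains the arc $\{e^{\I\phi}:|\phi|\le r\delta/2\}$. The convex hull of this arc contains $Y_{ij}=1-s+s\zeta^{i-j}$, because $|Y_{ij}|\le1$ and
\[1-\re Y_{ij}\le2\pi^2r^2s/L^2\le r^2\delta^2/20\le1-\cos(r\delta/2).\]
If $i$ and $j$ lie on different rings, then $Y_{ij}=Y_{io}Y_{oj}\in\conv(S_{io}S_{oj})=\conv(S_{ij})$.

A ring that is not frozen has circulation $Ls\sin(2\pi/L)\ge4s\ge8L\eps$. By \eqref{eq:circ}, a frozen ring has circulation at least $-L\eps$. At most half of the rings are frozen, so $Y\in\cP$. This proves (A1), and Lemma~\ref{lem:adv} gives $2^{D-1}=2^{\Omega(\mu)}$ leaves.
\end{proof}

\begin{corollary}
\label{cor:root}
Let $0<\delta\le1/60$ and $n\ge C$. An instance with at most $n$ buses and width at most $\delta$ is $Cn\delta^2$-feasible if $\cR_2$ is nonempty at the root. Some such instance is $c\min\{1,n\delta^2\}$-infeasible, although $\cR_2$ remains nonempty at the root after any sequence of tightening steps.
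\end{corollary}
\begin{proof}
For the first statement, rescale a point of $\cR_2$ to unit diagonal and apply \eqref{eq:edge} and Corollary~\ref{cor:error}. For the second, let $C'$ be the constant $C$ of Theorem~\ref{thm:lower}, and apply that theorem with $\eps:=\min\{1/20,n\delta^2/C'\}$. Its hypotheses hold for $n\ge150C'$, and it excludes a refutation with a single leaf.
\end{proof}

The same instances show that the factor $n$ in Corollary~\ref{cor:error} is optimal up to a constant.

\section{Limits of Polynomial-Time Methods}
\label{sec:hard}
The parity systems behind Theorem~\ref{thm:parity} can be refuted by Gaussian elimination. One might therefore hope that cuts or tightening rules of a different kind would move the threshold. We show that this would lead to an unexpected algorithm for lattices.

\subsection{Problem Statements}
Fix rational numbers $0\le\nu<\eta$. The input of $\mathrm{Gap}(\eta,\nu)$ is a pure instance on $n$ buses of width at most $\delta:=n^{-\eta}$. Its arcs lie within $30$ degrees of $1$ and are given, as in \cite{CAO}, by rational bounds on the tangents of the phase differences. The task is to distinguish feasible instances from $\eps$-infeasible ones, where $\eps:=n^{-\nu}/20$.

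The input of the closest vector problem $\mathrm{GapCVP}_\gamma$ is a rational basis of a lattice in $\mathbb{R}^d$, $d\ge2$, and a rational target. Let $\Delta$ be the Euclidean distance from the target to the lattice. The task is to distinguish $\Delta\le1$ from $\Delta>\gamma$. It is a basic conjecture of lattice cryptography that no polynomial-time algorithm does this for any factor $\gamma$ polynomial in $d$ \cite{MR}. The known polynomial-time factors are nearly exponential; see \cite{Gao} for a recent account. The conjecture is not known to follow from $\mathrm{P}\ne\mathrm{NP}$, and factors of order $\sqrt d$ already place the problem in $\mathrm{NP}\cap\mathrm{coNP}$ \cite{AR}.

We need the problem in the form of small equations. The following lemma uses standard techniques and is proved in Appendix~\ref{sec:app}.

\begin{lemma}
\label{lem:cvp}
There are an absolute constant $c_0$ and a polynomial-time algorithm that converts a closest vector instance into a system $Hz=b$ as in Proposition~\ref{prop:encode} and an integer $\Gamma\ge1$, with $N,p,m,\Gamma\le d^{c_0}$, such that
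\begin{itemize}
\item[(i)] if $\Delta\le1$, there is an integer solution with $\|z\|_\infty\le\Gamma$;
\item[(ii)] if there is an integer solution with $\|z\|_\infty\le\Gamma'$, where $\Gamma'\ge1$, then $\Delta\le d^{c_0}\Gamma'$.
\end{itemize}
\end{lemma}

\subsection{The Threshold}
Here $\mu=20\,n^{1-2\eta+\nu}$, so the two cases below correspond to $\mu\to0$ and $\mu\to\infty$. For the fixed tolerance $1/20$, that is $\nu=0$, they meet at width $n^{-1/2}$.

\begin{thm}
\label{thm:hard}
Let $0\le\nu<\eta$ be rational.
\begin{itemize}
\item[(a)] If $2\eta-\nu>1$, then $\mathrm{Gap}(\eta,\nu)$ can be solved in polynomial time.
\item[(b)] If $2\eta-\nu<1$, then for some constant $c_2=c_2(\eta,\nu)$ the problem $\mathrm{GapCVP}_{d^{c_2}}$ reduces to $\mathrm{Gap}(\eta,\nu)$ in deterministic polynomial time.
\end{itemize}
\end{thm}
\begin{proof}
(a) Let $a_{ij}$ be the midpoint of $A_{ij}$. Compute, to additive accuracy $\delta^2/4$, the value of the semidefinite program
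\[\max\Bigl\{\min_{ij\in E}\re(\bar a_{ij}Y_{ij}):\ Y\succeq0,\ Y_{ii}=1\ (i\in V)\Bigr\},\]
and accept if the result is at least $1-\delta^2/2$. This takes polynomial time. A feasible instance has value at least $\cos(\delta/2)\ge1-\delta^2/8$ and is accepted.

If an instance is accepted, some admissible $Y$ has $\re(\bar a_{ij}Y_{ij})\ge1-\delta^2$ on all edges. Then $\lambda\le\delta^2$ and $|Y_{ij}-a_{ij}|\le2\delta$. By Corollary~\ref{cor:error} the instance is $(Cn\delta^2+2\delta)$-feasible. This tolerance is below $\eps$ for all large $n$, because $2\eta-1>\nu$ and $\eta>\nu$. For the finitely many remaining values of $n$, search a fixed fine grid in $\T^n$.

(b) Take the system of Lemma~\ref{lem:cvp}. Put $n:=d^{c_1}$, where the integer $c_1$ is a multiple of the denominators of $\eta$ and $\nu$. Since $2\eta-\nu<1$ and $\nu<\eta$, a large enough constant $c_1$ gives, for all $d\ge2$,
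\[\delta\le\eps\qquad\text{and}\qquad10^4(N+4pm^2)\Gamma^2\eps/\delta^2\le2500\,d^{5c_0}n^{2\eta-\nu}\le n.\]
Build the instance of Proposition~\ref{prop:encode}. Attach pendant buses, with arcs of length $\delta$ centered at $1$, until there are exactly $n$ buses. Move the ends of every arc inwards by at most $\delta/4$, so that their tangents are rationals with $O(\log n)$ bits. All of this takes polynomial time.

If $\Delta\le1$, the instance is feasible by Lemma~\ref{lem:cvp}(i) and Proposition~\ref{prop:encode}(ii), since each arc retains its middle half. If the instance is $\eps$-feasible, then Proposition~\ref{prop:encode}(i) and Lemma~\ref{lem:cvp}(ii) give
\[\Delta\le d^{c_0}\cdot18\Gamma\eps/\delta\le d^{2c_0}n^{\eta-\nu}\le d^{2c_0+c_1}.\]
Thus $c_2:=2c_0+c_1$ has the required property.
\end{proof}

\begin{remark}
Theorems~\ref{thm:parity} and~\ref{thm:hard}(b) use two features of the complex formulation. Phases are defined modulo $2\pi$, and an arc need not contain $1$, as happens after branching or tightening. If a model instead prescribes real angles with zero winding around every cycle, pure instances are linear programs. Theorem~\ref{thm:upper} applies to power flow constraints through $\cP$, but we do not claim that the hard instances resemble physical grids.
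\end{remark}

\section{Conclusion}
\label{sec:concl}
For CQCQP of width $\delta$ and tolerances $150\delta^2\le\eps\le1/20$, the single quantity $n\delta^2/\eps$ governs spatial branch-and-cut in the worst case. Below a constant, the relaxation of Chen, Atamt\"urk and Oren needs no branching. Above a constant, it is the logarithm of the best tree size, up to constant factors. For $\eps\ge\delta$, convex hulls of much larger submatrices do not change this order. Assuming that the closest vector problem is hard to approximate within polynomial factors, no polynomial-time method improves the exponent of the critical width $n^{-1/2}$. The room left for stronger cuts is the range $\eps\ll\delta$, where our matching lower bound uses the restriction to $2\times2$ hulls. The optimal tree size for $3\times3$ hulls in that range remains open.

\appendix

\section{From Lattices to Small Equations}
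\label{sec:app}
\begin{proof}[Proof of Lemma~\ref{lem:cvp}]
We first bound the size of the data in terms of $d$, and then expand all numbers in binary.

\medskip\noindent\emph{Step 1: Removing extreme scales.}
Compute an LLL-reduced basis \cite{LLL}. It is size-reduced, and its Gram--Schmidt lengths satisfy $l_i\le2^{(j-i)/2}l_j$ for $i\le j$. Suppose that the last length exceeds $2$. A lattice vector within distance $1$ of the target then has only one possible coefficient on the last basis vector, namely that of the nearest plane \cite{Babai}. Subtract this multiple from the target, delete the basis vector, and repeat. Afterwards all remaining lengths are at most $2^d$.

If the target is now farther than $1$ from the span of the remaining vectors, then $\Delta>1$, and we output the equation $2z=1$. Otherwise project the target onto this span. Let $s$ be the last index with $l_s<2^{-d}$, or $0$ if there is none. Then $l_1,\dots,l_s\le1$, so the first $s$ vectors generate a lattice with covering radius at most $\sqrt d$. Project the other vectors and the target orthogonally to these $s$ vectors, and reduce the target by the nearest plane algorithm.

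In Gram--Schmidt coordinates we obtain an upper triangular matrix $U$ and a vector $t$. All entries have absolute value at most $2^d$, and the diagonal entries of $U$ are at least $2^{-d}$. With $\Delta':=\min\{\|Uu-t\|:u\text{ integer}\}$ we have
\[\Delta\le1\ \Longrightarrow\ \Delta'\le1,\qquad\text{and}\qquad\Delta\le\Delta'+\sqrt d+1.\]
If no basis vector remains, then $\Delta'=0$, and we output the equation $z=0$.

\medskip\noindent\emph{Step 2: Small unknowns.}
By Cramer's rule there is $K=O(d^2)$ such that $\|Uu-t\|\le1$ implies $\|u\|_\infty<Q:=2^K$. Compute integer arrays $\hat U,\hat t$ that are entrywise within $1$ of $QU,Qt$. Consider the equations
\[\hat Uu+e=\hat t,\qquad\text{where}\quad u_i=\sum_{k=0}^{K-1}2^ku_{ik},\quad e_i=\sum_{k=0}^{K}2^ke_{ik},\]
in the $N_0=O(d^3)$ integer unknowns $u_{ik},e_{ik}$. If $\Delta'\le1$, a closest $u$ gives $\|e\|_\infty\le(d+2)Q$, so there is a solution with all unknowns bounded by $d+2$ in absolute value. Conversely, a solution bounded by $\Gamma'\ge1$ has $\|u\|_\infty\le\Gamma'Q$ and $\|e\|_\infty\le2\Gamma'Q$. Then $\|Uu-t\|_\infty\le(d+3)\Gamma'$, and so $\Delta'\le\sqrt d\,(d+3)\Gamma'$.

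\medskip\noindent\emph{Step 3: Small coefficients.}
Each equation of Step 2 has the form $\sum_ja_jy_j=\beta$, where $y$ lists the unknowns and the data have at most $K'=O(d^2)$ bits. Write $a_j=\sum_{k<K'}2^ka_{jk}$ and $\beta=\sum_{k<K'}2^k\beta_k$ with digits in $\{0,\pm1\}$. Introduce carries $r_0,\dots,r_{K'}$ and replace the equation by
\[r_0=0,\qquad r_{K'}=0,\qquad\sum_ja_{jk}y_j+r_k-2r_{k+1}=\beta_k\quad(0\le k<K').\]
Adding these with weights $2^k$ recovers the original equation. Conversely, an integer solution $y$ of the original equation extends by
\[r_k:=2^{-k}\sum_{i<k}2^i\Bigl(\sum_ja_{ji}y_j-\beta_i\Bigr).\]
This is an integer, because the full sum over $i<K'$ vanishes and its omitted terms are divisible by $2^k$. It satisfies $|r_k|\le N_0\|y\|_\infty+1$.

The resulting system has no zero row, its right-hand sides lie in $\{0,\pm1\}$, and $N,p,m$ are polynomial in $d$. With $\Gamma:=(d+2)N_0+1$, statements (i) and (ii) follow from Steps 1 and 2.
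\end{proof}

\end{document}
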